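# ON THE DIMENSION SELECTED BY THE ZERO-NEIGHBOR KOHONEN ALGORITHM WITH GAUSSIAN STIMULI

Claude

*Autonomous unpublished manuscript*

We study the zero-neighbor Kohonen algorithm with $n$ units and Gaussian stimuli whose covariance eigenvalues are regularly varying with index $-b$. Every stable equilibrium, and in particular every locally or globally optimal quadratic quantizer, spans a principal subspace whose dimension $d_n$ is of order $\log n$. For globally optimal quantizers and $b>1$, Luschgy and Pagès conjectured that $d_n/\log n\to 2/b$. We show that this fails for every such law: the lower limit is strictly larger than $2/b$. The upper limit is at most $2^{1+1/b}(b+1)/b^2$.

## Introduction.

A Kohonen network tends to spread along the directions in which its stimuli vary most, and to stay exactly flat in the others. This *dimension selection* was described by Kohonen [8] and analyzed for uniform stimuli by Ritter and Schulten [18]. Fort and Pagès ([5], Theorem 6) proved that a stable equilibrium survives the addition of independent coordinates whose variance is below some threshold. Their threshold depends on the equilibrium and is not estimated. This leaves a basic question: when stimuli vary in many directions, how many of them do $n$ units retain?

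We answer this up to constant factors for the zero-neighbor algorithm and Gaussian stimuli with a regularly varying spectrum. For the best equilibrium, the same question is known in functional quantization as the *critical dimension problem*.

**The model.** Let $\mathcal H$ be a separable Hilbert space, with inner product $a\cdot a'$ and norm $|a|$. The stimuli are i.i.d. with law $\mu=\mathcal N(0,\Sigma)$, where $\Sigma$ is injective with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. If $\mathcal H$ has finite dimension, the sequence is completed by zeros. Our asymptotic statements use the assumption

$$(\mathcal R_b)\qquad \dim\mathcal H=\infty\quad\text{and}\quad \lambda_{\lfloor tj\rfloor}/\lambda_j\to t^{-b}\ \text{ as } j\to\infty,\ \text{ for every } t>0 .$$

Since $\operatorname{Tr}\Sigma<\infty$, this forces $b\ge1$.

**The algorithm.** There are $n\ge2$ units, with pairwise distinct weights $x=(x_1,\dots,x_n)\in\mathcal H^n$. Each stimulus $\omega$ attracts the nearest weight by a small step, and the other weights do not move. Let $C_i$ be the Voronoï cell of $x_i$ and $p_i:=\mu(C_i)>0$. The mean ODE is $\dot x=-h(x)$, where

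$$h_i(x):=\int_{C_i}(x_i-\omega)\,\mu(d\omega),\qquad h=\nabla E,\qquad E(x):=\frac12\int\min_i|\omega-x_i|^2\mu(d\omega).$$

Thus $x$ is an *equilibrium* when each $x_i$ is the centroid of its cell. Its *dimension* is $d(x):=\dim\operatorname{span}(x_1,\dots,x_n)$.

**Definition 1.** An equilibrium $x$ is *stable* if the Hessian at $x$ of the restriction of $E$ to $W^n$ is nonnegative, for every finite-dimensional subspace $W$ that contains the $x_i$ and is spanned by eigenvectors of $\Sigma$. It is *optimal* if it minimizes $E$ on $\mathcal H^n$.

Such subspaces $W$ exist by Proposition 1. This notion of stability is weaker than the asymptotic stability used in [5], and every equilibrium that is a local minimum of $E$ satisfies it. Minimizers of $E$, also called optimal $n$-quantizers, exist and are equilibria [10].

**An example.** For Brownian motion in $L^2([0,1])$ one has $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$, so $b=2$. The weights are paths, and $d(x)$ is the number of Karhunen–Loève frequencies that they contain.

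**Background and earlier results.** Tarpey, Li and Flury [19] showed that a Gaussian equilibrium spans a subspace generated by eigenvectors. Luschgy and Pagès [10] treated Hilbert spaces and showed that an optimal quantizer uses the largest eigenvalues. In [11] they found the sharp asymptotics of $\min E$ under $(\mathcal R_b)$, which agree with Shannon's distortion-rate function. At rate $\log n$, Shannon's solution uses about $(2/b)\log n$ coordinates. This led them to the following conjecture on the dimension $d_n$ of optimal quantizers when $b>1$:

$$d_n\sim\frac2b\log n. \tag{1}$$

In [12] they proved that $\liminf d_n/\log n\ge 2/b$, and that quantizers with the conjectured dimension can be asymptotically optimal. They also cite numerical support for (1). We know of no earlier upper bound on $d_n$ beyond the trivial one, $n-1$. For local minima, qualitative results are given in [13].

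Our first result, Theorem 1, gives two inequalities between $n$ and $d(x)$. They hold for every Gaussian law and every stable equilibrium. Under $(\mathcal R_b)$, they imply that all stable equilibria have dimension of order $\log n$.

Theorem 2 concerns optimal equilibria under $(\mathcal R_b)$ with $b>1$. It states that

$$\frac2b<\liminf_{n}\frac{d_n}{\log n}\le\limsup_n\frac{d_n}{\log n}\le 2^{1+1/b}\,\frac{b+1}{b^2}.$$

So (1) has the right order and the wrong constant. For Brownian motion, all limit points of $d_n/\log n$ lie in $(1,3/\sqrt2\,]$.

The idea behind the strict inequality is as follows. All the cells of an optimal quantizer have roughly the same mass, so those lying where the density is unusually high are unusually small. They are too rare to affect the asymptotics of the distortion. A single small cell, however, is enough to destabilize an unused direction.

The proofs start from two devices of [5]: the transverse block of $\nabla h$ (Theorem 6 there), and the use of its diagonal blocks to detect instability (Theorem 5(a) there). Section 1 combines them with log-concavity. Section 2 treats stable equilibria and Section 3 optimal ones. Section 4 lists what remains open.

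## 1. General results on equilibrium points.

### 1.1. *The selected subspace.*

Let $x$ be an equilibrium, $V:=\operatorname{span}(x_1,\dots,x_n)$ and $d:=d(x)$. The first proposition is known [19, 10], and we recall its proof.

**Proposition 1.** *The space $V$ is spanned by eigenvectors of $\Sigma$.*

*Proof.* Choose a basis $(a_k)$ of $V$ such that the variables $a_k\cdot\omega$ are independent and standard normal. These variables determine the cell of $\omega$. Given them, the conditional mean of $\omega$ is $\sum_k(a_k\cdot\omega)\Sigma a_k$. Hence every centroid lies in $\Sigma V$, so $V\subset\Sigma V$. Comparing dimensions gives $V=\Sigma V$. □

The components of $\omega$ in $V$ and $V^\perp$ are therefore independent, and the cells are cylinders over their traces on $V$. When working in $V$, we keep the symbols $\mu$ and $C_i$ for the marginal and the traces, and we write $f$ for the density of $\mu$. Let $F_{il}:=\overline C_i\cap\overline C_l\subset V$. Integrals over $F_{il}$ refer to $(d-1)$-dimensional measure. For $l\ne i$, set

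$$t_{il}:=\frac{|x_l-x_i|}2,\qquad \vec n_{il}:=\frac{x_l-x_i}{2t_{il}},\qquad w_{il}:=\frac1{2t_{il}}\int_{F_{il}}f,$$

and

$$w_i:=\sum_{l\neq i}w_{il},\qquad \vartheta_i:=\frac{p_i}{w_i}.$$

The number $\vartheta_i$ scales like a variance, and it will serve as the size of the cell. Let $\nu_i$ be the probability on $\partial C_i$ whose density on $F_{il}$ is $f/(2t_{il}w_i)$. Finally, define the *critical variance*

$$\lambda^*(x):=\inf_{z\in\mathbb R^n\setminus\{0\}}\frac{\sum_ip_iz_i^2}{\sum_{i<l}w_{il}(z_i-z_l)^2}.$$

**Proposition 2.** *Let $x$ be a stable equilibrium.*

(a) *The eigenvalues of $\Sigma$ on $V$ are $\lambda_1,\dots,\lambda_d$, and $\lambda_{d+1}\le\lambda^*(x)\le\lambda_d$.*

(b) $\lambda_{d+1}\le\min_i\vartheta_i\le2\lambda_d$.

(c) *For all $i$ and all $a\in V$,* $\ \int((\omega-x_i)\cdot a)^2\,\nu_i(d\omega)\le\vartheta_i|a|^2$.

*Proof.* The Hessian of $E$ on $W^n$ is the quadratic form

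$$v\mapsto\sum_ip_i|v_i|^2-\sum_{i<l}\frac1{2t_{il}}\int_{F_{il}}\big((\omega-x_i)\cdot v_i-(\omega-x_l)\cdot v_l\big)^2f, \tag{2}$$

where, in this formula only, the facets and the density are those of $W$. This is Theorem 4 of [5] with zero neighbor; see [16, 9] for unbounded supports. Moving a single unit gives (c).

Let $e\perp V$ be a unit eigenvector with eigenvalue $\lambda$. For $v_i=z_ie$, the form (2) equals

$$\sum_ip_iz_i^2-\lambda\sum_{i<l}w_{il}(z_i-z_l)^2. \tag{3}$$

Hence $\lambda\le\lambda^*(x)$.

In $V$ we have $\omega f=-\Sigma\nabla f$. The centroid condition and the divergence theorem then give

$$p_i\,\Sigma^{-1}x_i=-\sum_{l\ne i}\vec n_{il}\int_{F_{il}}f=\sum_{l\ne i}w_{il}(x_i-x_l). \tag{4}$$

Let $e\in V$ be a unit eigenvector with eigenvalue $\lambda$, and put $z_i:=x_i\cdot e$. Then $z\neq0$, and (4) shows that (3) vanishes at $z$. Hence $\lambda\ge\lambda^*(x)$, which proves (a).

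Taking for $z$ the indicator of one unit gives $\lambda^*(x)\le\min_i\vartheta_i$. The inequality $(z_i-z_l)^2\le2z_i^2+2z_l^2$ gives $\lambda^*(x)\ge\frac12\min_i\vartheta_i$. So (b) follows from (a). □

**Remark.** Formula (3) uses only that the added coordinate is independent and centered, with variance $\lambda$. Thus $\lambda^*(x)$ is the exact value, for zero neighbor, of the threshold in [5], Theorem 6.

From now on $x$ is stable. We identify $V$ with $\mathbb R^d$ so that $\Sigma=\operatorname{Diag}(\lambda_1,\dots,\lambda_d)$ on $V$. Unless stated otherwise, sums and products over $j$ run from $1$ to $d$. For $\omega\in V$, set

$$\|\omega\|^2:=\sum_j\frac{\omega_j^2}{\lambda_j},\qquad u(\omega):=\min_i|\omega-x_i|.$$

By the centroid condition and Jensen's inequality,

$$\sum_ip_i\varphi(x_i)\le\int\varphi\,d\mu\qquad\text{for every convex }\varphi\ge0. \tag{5}$$

### 1.2. *Enlarging a cell.*

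The closed cell $\overline C_i$ is the set $\{g_i\le0\}$, where

$$g_i(\omega):=\tfrac12|\omega-x_i|^2-\tfrac12\min_{l\ne i}|\omega-x_l|^2=\max_{l\ne i}\big(2t_{il}\,\vec n_{il}\cdot(\omega-x_i)-2t_{il}^2\big). \tag{6}$$

The other sublevel sets of $g_i$ are power cells. Their convex dependence on the level is also exploited in [15].

**Lemma 3.** *For every $s\in\mathbb R$,*

$$\mu(g_i\le s)\le p_ie^{s/\vartheta_i}. \tag{7}$$

*Consequently $\int g_i^-\,d\mu\le p_i\vartheta_i$, and for every $\gamma>1/\vartheta_i$,*

$$\frac{\gamma\,p_i}{\gamma-1/\vartheta_i}\ \ge\ \int e^{-\gamma(|\omega-x_i|^2-u(\omega)^2)/2}\,\mu(d\omega)\ \ge\ \prod_j(1+\gamma\lambda_j)^{-1/2}\exp\Big(-\frac12\sum_j\frac{x_{i,j}^2}{\lambda_j+1/\gamma}\Big). \tag{8}$$

*Proof.* The function $g_i$ is convex, so $P(s):=\mu(g_i\le s)$ is log-concave by Prékopa's theorem [17]. By the coarea formula, $P$ has a density. It is the sum over $l$ of $(2t_{il})^{-1}$ times the integral of $f$ over the $l$th facet of $\{g_i\le s\}$. This density is continuous at $0$, because the median hyperplanes of the pairs $(x_i,x_l)$, $l\neq i$, are distinct. Thus $P(0)=p_i$ and $P'(0)=w_i$, and (7) says that $\log P$ lies below its tangent at $0$.

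Next,

$$\int g_i^-d\mu=\int_0^\infty P(-s)\,ds,\qquad \int e^{-\gamma g_i^+}d\mu=\int_0^\infty\gamma e^{-\gamma s}P(s)\,ds,$$

and $2g_i^+=|\omega-x_i|^2-u^2$. Inserting (7) gives the bound on $\int g_i^-d\mu$ and the first inequality in (8). For the second, drop $u^2$ and compute the Gaussian integral. □

## 2. The dimension of a stable equilibrium.

**Theorem 1.** (a) *For every Gaussian law as above, every $n\ge2$ and every stable equilibrium of dimension $d$,*

$$n\le e\,(d+1)\prod_{j=1}^d\Big(1+\frac{\lambda_j}{\lambda_{d+1}}\Big)\qquad\text{if }\lambda_{d+1}>0, \tag{9}$$

*and*

$$\#\{j:\lambda_j\ge15\lambda_d\}\le15\log n+6\sqrt d+25. \tag{10}$$

(b) *Assume $(\mathcal R_b)$. For each $n$, let $d_n$ be the dimension of an arbitrary stable equilibrium with $n$ units. Then*

$$\Big(\int_0^1\log(1+t^{-b})\,dt\Big)^{-1}\le\liminf_n\frac{d_n}{\log n}\le\limsup_n\frac{d_n}{\log n}\le15^{1+1/b}.$$

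**Application.** By Proposition 2(a), under $(\mathcal R_b)$ the critical variance of every stable equilibrium is of order $\lambda_{\lceil\log n\rceil}$. For Brownian motion this order is $(\log n)^{-2}$.

To prove (10), we bound the mass of the cell with the smallest $\vartheta_i$ from both sides. The upper bound comes from stability. The lower bound comes from the fact that the cell has fewer than $n$ facets. For $s>0$, set

$$R(s):=\frac12\sum_{j:\lambda_j>s}\log\frac{\lambda_j}s,\qquad \Psi(s):=\frac12\sum_{j:\lambda_j>s}\Big(\log\frac{\lambda_j}s-1+\frac s{\lambda_j}\Big).$$

All the terms are nonnegative, and both functions are nonincreasing.

### 2.1. *Two bounds on the mass of a cell.*

**Lemma 4.** *If $\vartheta_i\le2\lambda_d$, then*

$$p_i\,e^{\|x_i\|^2/2}\le576\,d^2\exp\big(\sqrt{2d}-\Psi(\vartheta_i)\big).$$

*Proof.* We drop the index $i$ from $C_i,p_i,w_i,\vartheta_i,\nu_i,F_{il},t_{il}$ and $\vec n_{il}$. Put $y:=\omega-x_i$ and $\xi:=\Sigma^{-1}x_i$.

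*Step 1 (the perimeter).* Apply the divergence theorem to $yf$. Since $\int_Cyf=0$,

$$0\le\sum_lt_l\int_{F_l}f=\int_C(d-\|y\|^2)f\le dp .$$

Let $S:=\sum_l\int_{F_l}f$. The Cauchy–Schwarz inequality gives $S^2\le2w\cdot dp$, and (4) gives $p|\xi|\le S$. The display also shows that $\int_C\|y\|^2f\le dp$, while $|\Sigma^{-1}y|^2\le\|y\|^2/\lambda_d\le2\|y\|^2/\vartheta$. Therefore

$$\max\Big(S,\ p|\xi|,\ \int_C|\Sigma^{-1}y|f\Big)\le p\sqrt{2d/\vartheta}. \tag{11}$$

*Step 2 (no facet is very close).* Fix $l$. On $C$, the variable $y\cdot\vec n_l$ is centered and at most $t_l$. So its mean absolute value is at most $2t_l$, and $|y\cdot\vec n_l|<4t_l$ on at least half of the mass of $C$.

Let $\chi(s):=\max(-4t_l,\min(s,4t_l))$. The divergence theorem for $\chi(y\cdot\vec n_l)f\,\vec n_l$, together with (11), gives

$$\frac p2\le\int_C\chi'(y\cdot\vec n_l)f\le4t_l\Big(S+\int_C|\xi+\Sigma^{-1}y|f\Big)\le12\,t_l\,p\sqrt{2d/\vartheta}.$$

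Hence $2t_l^2\ge\vartheta/(576d)$.

*Step 3 (comparison with a narrower Gaussian).* Put

$$s_j:=\min(\lambda_j,\vartheta),\qquad c_j:=\frac1{s_j}-\frac1{\lambda_j}\ge0,\qquad G(y):=\exp\Big(-\frac12\sum_j\frac{y_j^2}{s_j}\Big).$$

Since $\operatorname{div}(yG)\le dG$,

$$f(x_i)\sum_lt_l\int_{F_l}G\ \le\ d\,f(x_i)\int_{\mathbb R^d}G\ =\ d\,e^{-\|x_i\|^2/2-R(\vartheta)}.$$

On the other hand, $f(x_i)G(y)=f(\omega)\exp(\xi\cdot y-\frac12\sum_jc_jy_j^2)$. By Step 2, the left-hand side above is therefore at least

$$\frac{\vartheta w}{576d}\int\exp\Big(\xi\cdot y-\frac12\sum_jc_jy_j^2\Big)d\nu\ \ge\ \frac p{576d}\exp\Big(-|\xi|\sqrt\vartheta-\frac\vartheta2\sum_jc_j\Big).$$

Here we used Jensen's inequality and Proposition 2(c). Finally, $|\xi|\sqrt\vartheta\le\sqrt{2d}$ by (11), and $R(\vartheta)-\frac\vartheta2\sum_jc_j=\Psi(\vartheta)$. □

The next lemma uses a familiar principle of convex geometry: a polytope with few facets, all far from its center, has large Gaussian measure (see [3, 6]).

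**Lemma 5.** *For every $i$ and every $s>0$,*

$$p_i\,e^{\|x_i\|^2/2}\ge\frac12\exp\Big(-R(s)-\frac s{\vartheta_i}\log(2n)\Big).$$

*Proof.* Let $r:=s\log(2n)$ and

$$B:=\{y:\ |y\cdot\vec n_{il}|\le\sqrt{2r}\ \text{ for all } l\ne i\}.$$

Since $2t\sqrt{2r}-2t^2\le r$ for every $t$, formula (6) shows that $x_i+B\subset\{g_i\le r\}$. By (7) and the symmetry of $B$,

$$p_ie^{r/\vartheta_i}\ge\mu(x_i+B)=e^{-\|x_i\|^2/2}\int_B\cosh(y\cdot\Sigma^{-1}x_i)\,\mu(dy)\ge e^{-\|x_i\|^2/2}\mu(B).$$

Let $\mu_s:=\mathcal N(0,\operatorname{Diag}(\min(\lambda_j,s)))$. Comparing densities gives $\mu\ge e^{-R(s)}\mu_s$. Under $\mu_s$, each $y\cdot\vec n_{il}$ has variance at most $s$. Hence $\mu_s(B)\ge1-ne^{-r/s}=\frac12$. □

### 2.2. *Proof of Theorem 1.*

(a) Take $\gamma:=(1+1/d)/\lambda_{d+1}$ in (8). By Proposition 2(b), the left-hand side of (8) is at most $(d+1)p_i$. Put

$$\Pi:=\prod_j(1+\gamma\lambda_j),\qquad\varphi(\omega):=\exp\Big(\frac12\sum_j\frac{\omega_j^2}{\lambda_j+1/\gamma}\Big).$$

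Then $1\le(d+1)\Pi^{1/2}p_i\varphi(x_i)$ for every $i$. The function $\varphi$ is convex and $\int\varphi\,d\mu=\Pi^{1/2}$. Summing over $i$ and using (5), we get $n\le(d+1)\Pi$. This implies (9), because $(1+1/d)^d\le e$.

By Proposition 2(b), some cell has $\vartheta:=\vartheta_i\le2\lambda_d$. Apply Lemma 4 to it, and Lemma 5 with $s=e^2\vartheta$. We obtain

$$\Psi(\vartheta)-R(e^2\vartheta)\le e^2\log(2n)+\sqrt{2d}+\log(1152\,d^2).$$

Every index with $\lambda_j\ge e^2\vartheta$ contributes at least $\frac12$ to the left-hand side, and the other contributions are nonnegative. Since $2e^2<15$ and $4\log d\le3\sqrt d$, inequality (10) follows.

(b) By (9), $d_n\to\infty$. We use standard facts on regular variation [1]. As $d\to\infty$, one has $\lambda_{d+1}\sim\lambda_d$ and $|\log\lambda_d|=O(\log d)$. The left-hand side of (10) is equivalent to $15^{-1/b}d$. By Potter's bounds and dominated convergence,

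$$\frac1d\sum_{j=1}^d\Phi\Big(\frac{\lambda_j}{\lambda_d}\Big)\longrightarrow\int_0^1\Phi(t^{-b})\,dt \tag{12}$$

for every continuous $\Phi$ on $[1,\infty)$ of at most logarithmic growth. The same limit holds with $\lambda_{d+1}$ in the denominator. Inserting these facts in (9) and (10) gives (b). □

## 3. The optimal equilibrium points.

**Theorem 2.** *For every $b>1$ there is a constant $c_b>2/b$ with the following property. Assume $(\mathcal R_b)$ and, for each $n$, let $d_n$ be the dimension of an arbitrary optimal equilibrium with $n$ units. Then*

$$c_b\le\liminf_n\frac{d_n}{\log n}\le\limsup_n\frac{d_n}{\log n}\le2^{1+1/b}\,\frac{b+1}{b^2}.$$

*In particular, conjecture (1) is false.*

Throughout this section, the assumptions of the theorem hold and $x$ is optimal. We write

$$d:=d_n,\qquad\theta:=\lambda_{d+1}.$$

By Theorem 1, $d$ is of order $\log n$. In particular $|\log\theta|=o(d)$, and $n^{o(1)}$ has the same meaning as $e^{o(d)}$.

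### 3.1. *Masses of the cells and the upper bound.*

We compare the gain from inserting a weight with the cost of deleting one. This is a classical device in quantization; see, for example, [7]. View $x$ as a finite set and let

$$\Gamma:=\sup_{a\in\mathcal H}\big(E(x)-E(x\cup\{a\})\big).$$

**Lemma 6.** (a) *The covariance matrix of $\mu(\cdot\,|\,C_i)$ on $V$ is at most $C_0\vartheta_i\operatorname{Id}$, where $C_0$ is a universal constant.*

(b) *One has $\Gamma\le n^{-1+o(1)}$ and, uniformly in $i$, $p_i=n^{-1+o(1)}$.*

*Proof.* Deleting $x_i$ increases $E$ by $r_i:=\int g_i^-d\mu$. This cost can only decrease if a point $a$ has been inserted first. By optimality, the insertion followed by the deletion cannot lower $E$. With Lemma 3, this gives

$$\Gamma\le r_i\le p_i\vartheta_i\qquad\text{for all }i. \tag{13}$$

For a unit vector $e\in\mathcal H$, let $m$ be the mean of $|(\omega-x_i)\cdot e|$ on $C_i$. Inserting $x_i+\frac m2e$ shows that

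$$\Gamma\ge\int_{C_i}\Big(\frac m2(\omega-x_i)\cdot e-\frac{m^2}8\Big)^+d\mu\ge\frac{p_im^2}8. \tag{14}$$

The law $\mu(\cdot\,|\,C_i)$ is log-concave. By Borell's lemma [2], the variance of $\omega\cdot e$ under this law is at most a universal multiple of $m^2$. So (13) and (14) give (a).

Now take for $e$ an eigenvector orthogonal to $V$ with eigenvalue $\theta$. Then (14) reads $\Gamma\ge p_i\theta/(4\pi)$.

In the other direction, assigning the whole of $C_i$ to $x_l$ gives $r_i\le\frac12p_i|x_i-x_l|^2$. Multiply by $p_l$ and sum over $l\ne i$. Using $\sum_lp_lx_l=0$ and (5), we get

$$(1-p_i)\,r_i\le\tfrac12p_i\big(|x_i|^2+\operatorname{Tr}\Sigma\big).$$

Also, (5) with $\varphi(\omega)=e^{\omega\cdot x_i/\lambda_1}$ gives $|x_i|^2\le2\lambda_1\log(1/p_i)$. Applying these bounds to the lightest cell yields

$$\frac{\theta}{4\pi}\,p_{\max}\le\Gamma\le p_{\min}\Big(2\lambda_1\log\frac1{p_{\min}}+\operatorname{Tr}\Sigma\Big).$$

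Since $p_{\min}\le1/n\le p_{\max}$ and $\theta=n^{o(1)}$, part (b) follows. □

*Proof of the upper bound in Theorem 2.* Apply Lemmas 4 and 6(b) to a cell with $\vartheta_i\le2\lambda_d$. This gives $\Psi(2\lambda_d)\le(1+o(1))\log n$. By (12),

$$\frac{\Psi(2\lambda_d)}d\longrightarrow\frac{2^{-1/b}}2\int_0^1\big(-b\log t-1+t^b\big)\,dt=2^{-1/b}\frac{b^2}{2(b+1)}.\qquad\square$$

### 3.2. *The cells near the origin.*

We turn to the lower bound. Let $\eta\in(0,\min(\frac14,b-1)]$ be a small number, to be chosen in terms of $b$ only. Assume that, along a subsequence,

$$\frac{2\log n}d\longrightarrow\kappa\ge b-\frac\eta4. \tag{15}$$

The limit $\kappa$ is finite by Theorem 1. We shall reach a contradiction, which proves the theorem with $c_b:=2/(b-\eta/4)$.

All limits below are taken along this subsequence, with $\eta$ fixed. The letter $C$ denotes constants that depend only on $b$. The letter $\Delta$ denotes nonnegative quantities such that

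$$\limsup_n\Delta\le C\eta^{1+b}.$$

Both may change from line to line.

Let $J:=\{1,\dots,\lfloor\eta d\rfloor\}$ and

$$A(\omega):=\sum_{j\in J}\frac{\omega_j^2}{\lambda_j},\qquad T:=\sum_{j\in J}\frac\theta{\lambda_j}.$$

Since $\theta/\lambda_{|J|}\to\eta^b$, we have $T\le(\eta^{1+b}+o(1))d$. The first lemma limits the number of weights at which $A$ is small.

**Lemma 7.** *If $\eta$ is small enough, then* $\ \sum_ie^{-A(x_i)/2}\le n\,2^{-|J|/2}e^{\Delta d}$.

*Proof.* Choose $K=K(b)$ such that

$$\int_0^1\log(1+2t^{-b}/K)\,dt\le\frac{b-1}4.$$

Call the cell $C_i$ *large* if $\vartheta_i>K\theta$. For a large cell, apply (8) with $\gamma=2/(K\theta)$. Together with Lemma 6(b), (12) and (15), this gives

$$\|x_i\|^2\ge2\log\frac1{2p_i}-\sum_j\log\Big(1+\frac{2\lambda_j}{K\theta}\Big)\ge\Big(\frac{b+1}2-o(1)\Big)d .$$

So, for large $n$, every large cell has $\|x_i\|^2\ge ad$, where $a:=(b+3)/4>1$. Apply (5) to $\varphi=\exp(\frac12(1-1/a)\|\cdot\|^2)$. It shows that the large cells have total mass at most $e^{-cd}$, with $c:=\frac12(a-1-\log a)>0$. By Lemma 6(b), their number is at most $ne^{-(c-o(1))d}$. If $\eta\le c$, this is eventually smaller than $n2^{-|J|/2}$.

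If $C_i$ is not large, Lemma 6(a) shows that the mean of $A$ on $C_i$ is at most $A(x_i)+C_0KT$. Jensen's inequality then gives

$$p_ie^{-A(x_i)/2}\le e^{C_0KT/2}\int_{C_i}e^{-A/2}\,d\mu .$$

Sum over these cells, and use $\int e^{-A/2}d\mu=2^{-|J|/2}$ and Lemma 6(b). □

We now test the quantizer on atypical stimuli, whose variance is halved on $J$. Changes of source of this kind are classical in the theory of error exponents [14]. Put $v_j:=\lambda_j/2$ for $j\in J$ and $v_j:=\lambda_j$ otherwise. Define $\tau>0$ by

$$\log n=\frac12\sum_j\log\frac{\lambda_j}\tau-\frac{|J|}4. \tag{16}$$

By (12) and (15),

$$\tau/\theta\longrightarrow e^{\,b-\kappa-\eta/2}\le e^{-\eta/4}. \tag{17}$$

For large $n$ we thus have $\tau<\theta\le v_j$ for all $j\le d$. For $\delta\in[0,1]$, set

$$\rho_\delta:=\mathcal N\big(0,\operatorname{Diag}(v_j+\delta\tau)\big),\qquad\tau_\delta:=\tau\prod_j\Big(1+\frac{\delta\tau}{v_j}\Big)^{1/d},\qquad K_\delta:=\mathrm{KL}(\rho_\delta\,\|\,\mu).$$

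Here KL is relative entropy, and Ent will denote differential entropy. We refer to [4] for their standard properties. Direct computation and (16) give

$$K_0=\frac{|J|}2\log2-\frac{|J|}4,\qquad\operatorname{Ent}(\rho_\delta)=\log n-K_0+\frac d2\log(2\pi e\tau_\delta). \tag{18}$$

For $\omega\sim\rho_\delta$, let $I$ be the index of its cell. Define the distortion per coordinate and the conditional entropy power by

$$U_\delta:=\frac1d\,\mathbb E\,u(\omega)^2,\qquad N_\delta:=\frac1{2\pi e}\exp\Big(\frac2d\operatorname{Ent}(\omega\,|\,I)\Big).$$

The next two lemmas show that $U_0$ and $N_0$ are both close to $\tau$. The first uses Shannon's Gaussian test channel.

**Lemma 8.** $U_0\le(1+o(1))\tau$.

*Proof.* Fix $\varepsilon>0$ with $1+\varepsilon<e^{\eta/4}$, and put $\tau':=(1+\varepsilon)\tau$. For large $n$ we have $\tau'<v_j$ for all $j$. Let $X\sim\mathcal N(0,\operatorname{Diag}(v_j-\tau'))$, let $Z$ be an independent standard Gaussian vector, and set $\omega:=X+\sqrt{\tau'}Z$. Then $\omega\sim\rho_0$.

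Let $P$ be the law of $(X,\omega)$, and let $Q$ be the product of the law of $X$ with $\mu$. Consider the event

$$B:=\{u(\omega)^2\ge|\omega-X|^2+\theta\}.$$

Inserting the random point $X$ lowers $E$ on average by at least $\frac\theta2Q(B)$. Hence $Q(B)\le2\Gamma/\theta\le n^{-1+o(1)}$.

Under $P$,

$$\log\frac{dP}{dQ}=\frac12\sum_j\log\frac{\lambda_j}{\tau'}-\frac{|Z|^2}2+\frac{\|\omega\|^2}2 .$$

By (16), its mean is $\log n-\frac d2\log(1+\varepsilon)$. Each of $|Z|^2$ and $\|\omega\|^2$ is a sum of $d$ independent squares of centered normal variables of variance at most $1$. So their deviations of order $d$ have exponentially small probability. For some $c_\varepsilon>0$ and all large $n$, it follows that

$$P(B)\le P\Big(\frac{dP}{dQ}>n(1+\varepsilon)^{-d/4}\Big)+n(1+\varepsilon)^{-d/4}Q(B)\le e^{-c_\varepsilon d}.$$

Therefore $u(\omega)^2\le(1+\varepsilon)^2d\tau+\theta$ outside an event of exponentially small probability. That event contributes $o(d\tau)$ to $\mathbb E u^2$. Indeed, $|\log\tau|=o(d)$, and $\mathbb Eu^4$ is bounded because $u(\omega)\le|\omega|+\sqrt{\operatorname{Tr}\Sigma}$ by (5). It remains to let $\varepsilon\to0$. □

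**Lemma 9.** *One has $N_0\ge e^{-\Delta}\tau$ and, for every $\delta\in[0,1]$, $U_\delta\ge e^{-\Delta}\tau_\delta$.*

*Proof.* Let $\omega\sim\rho_\delta$ and $y:=\omega-x_I$. The law $\rho_\delta$ is obtained from $\rho_0$ by adding independent centered noise. With Lemma 8, this gives $U_\delta\le U_0+\delta\tau\le3\theta$ for large $n$.

By (18), the Shannon entropy of $I$ is

$$H(I)=\operatorname{Ent}(\omega)-\operatorname{Ent}(\omega\,|\,I)=\log n-K_0+\frac d2\log\frac{\tau_\delta}{N_\delta}.$$

By the Gibbs inequality and Lemma 7,

$$H(I)\le\log\sum_ie^{-A(x_i)/2}+\frac12\mathbb EA(x_I)\le\log n-\frac{|J|}2\log2+\Delta d+\frac12\mathbb EA(x_I).$$

Let $\zeta_i$ be the vector with coordinates $x_{i,j}/\lambda_j$ on $J$ and $0$ elsewhere. Then $A(x_I)\le A(\omega)-2\,\zeta_I\cdot y$, and $\mathbb EA(\omega)\le|J|/2+T$. The last two displays therefore yield

$$\frac d2\log\frac{\tau_\delta}{N_\delta}\le\Delta d-\mathbb E(\zeta_I\cdot y). \tag{19}$$

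The weights need not be centroids for $\rho_\delta$, so the last term has to be estimated. Let $m_i:=\mathbb E(y\,|\,I=i)$. Gaussian laws maximize entropy for a given second moment, so $N_\delta\le U_\delta-\mathbb E|m_I|^2/d$. In particular,

$$N_\delta\le U_\delta\qquad\text{and}\qquad\mathbb E|m_I|^2\le d\,U_\delta\log(U_\delta/N_\delta).$$

It follows that

$$|\mathbb E(\zeta_I\cdot y)|=|\mathbb E(\zeta_I\cdot m_I)|\le U_\delta\,\mathbb E|\zeta_I|^2+\frac{\mathbb E|m_I|^2}{4U_\delta}\le U_\delta\,\mathbb E|\zeta_I|^2+\frac d4\log\frac{U_\delta}{N_\delta}.$$

Write $x_I=\omega-y$, and note that $\mathbb E\omega_j^2\le\lambda_j$ on $J$. Then

$$U_\delta\,\mathbb E|\zeta_I|^2\le3\theta\Big(2\sum_{j\in J}\frac1{\lambda_j}+\frac{6d\theta}{\lambda_{|J|}^2}\Big)=6T+(18\eta^{2b}+o(1))d\le\Delta d .$$

Substituting in (19) gives

$$\tau_\delta^2\le e^{\Delta}N_\delta U_\delta .$$

The first claim now follows from Lemma 8, and the second from $N_\delta\le U_\delta$. □

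### 3.3. *Proof of the lower bound in Theorem 2.*

Seen from $\rho_0$, the cells have variance about $\tau$, which is smaller than $\theta$. We show that this is incompatible with stability in an unused direction of variance $\theta$.

Let $\delta:=\eta^{(1+b)/2}$. Take $\omega\sim\rho_0$ with cell index $I$. Put $\omega':=\omega+\sqrt{\delta\tau}\,Z$, where $Z$ is an independent standard Gaussian vector. Then

$$\omega'\sim\rho_\delta,\qquad\mathbb E|\omega'-x_I|^2=d(U_0+\delta\tau),\qquad\mathbb E\,u(\omega')^2=d\,U_\delta .$$

Let $\gamma:=(1+1/d)/\theta$. By Proposition 2(b), (8) and Lemma 6(b), uniformly in $i$,

$$\int e^{-\gamma(|\omega-x_i|^2-u(\omega)^2)/2}\,\mu(d\omega)\le(d+1)p_i\le n^{-1}e^{o(d)}.$$

Let $Q_i$ be the law of $\omega'$ given $I=i$. Apply the entropy inequality

$$\int\phi\,dQ_i\le\mathrm{KL}(Q_i\|\mu)+\log\int e^\phi\,d\mu$$

with $\phi$ equal to the exponent above, and average over $I$. Since $\mathbb E\,\mathrm{KL}(Q_I\|\mu)=K_\delta+\operatorname{Ent}(\rho_\delta)-\operatorname{Ent}(\omega'\,|\,I)$, we get

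$$-\frac{\gamma d}2\,(U_0+\delta\tau-U_\delta)\le K_\delta+\operatorname{Ent}(\rho_\delta)-\operatorname{Ent}(\omega'\,|\,I)-\log n+o(d). \tag{20}$$

The entropy power inequality ([4], Chapter 17) states that $\exp(\frac2d\operatorname{Ent})$ is superadditive for sums of independent random vectors in $\mathbb R^d$. Apply it conditionally on $I=i$, and average using the convexity of $s\mapsto\log(e^s+c)$ for $c>0$. This gives

$$\operatorname{Ent}(\omega'\,|\,I)\ge\frac d2\log\big(2\pi e(N_0+\delta\tau)\big).$$

Moreover, since $\tau\le v_j\le\lambda_j$,

$$K_\delta-K_0=\frac12\sum_j\Big(\frac{\delta\tau}{\lambda_j}-\log\Big(1+\frac{\delta\tau}{v_j}\Big)\Big)\le\frac{d\,\delta^2}4 .$$

With these two bounds and (18), inequality (20) becomes

$$\log\frac{N_0+\delta\tau}{\tau_\delta}\le\gamma\,(U_0+\delta\tau-U_\delta)+\frac{\delta^2}2+o(1).$$

Put $\alpha:=\tau_\delta/\tau\ge1$, and recall that $\delta^2=\eta^{1+b}$. Lemmas 8 and 9 give

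$$\log\frac{1+\delta}\alpha\le\frac\tau\theta\,(1+\delta-\alpha)+\Delta. \tag{21}$$

By (12), for large $n$,

$$\log\alpha\le\frac\delta d\Big(\sum_j\frac\theta{\lambda_j}+T\Big)\le\delta\Big(\frac1{1+b}+\eta^{1+b}+o(1)\Big)\le\frac35\,\delta .$$

As $\delta\le\frac14$, it follows that $\delta/4\le1+\delta-\alpha\le\delta$. The left-hand side of (21) is at least

$$\frac{1+\delta-\alpha}{1+\delta}\ge(1+\delta-\alpha)-\delta^2.$$

Hence

$$\Big(1-\frac\tau\theta\Big)\frac\delta4\le\Delta .$$

Let $n\to\infty$ and use (17). We obtain

$$1-e^{-\eta/4}\le C\eta^{(1+b)/2}.$$

Since $b>1$, this is false once $\eta$ is small enough in terms of $b$. So (15) cannot hold, and the proof is complete. □

## 4. Some concluding remarks.

Theorem 2 is consistent with the result of [12] that about $(2/b)\log n$ dimensions suffice for asymptotic optimality. Together, the two results show that exact minimizers use a fixed proportion of additional dimensions, for a relative gain in distortion that tends to zero.

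We have not determined the limit of $d_n/\log n$, nor shown that it exists. The proof gives a constant $c_b$ only slightly larger than $2/b$. In the upper bound, the factor $2^{1/b}$ comes from the constant $2$ in Proposition 2(b). The remaining factor, $2(b+1)/b^2$, comes from the equation $\Psi(s)=\log n$, which corresponds to a cell of mass $1/n$ centered at the origin.

Our theorems describe equilibria and do not address the convergence of the stochastic algorithm. They are also limited to zero neighbor. With a general neighborhood function, $\nabla h$ is no longer symmetric, so stability gives no direct control of its diagonal blocks. It would be interesting to know whether the dimension remains of order $\log n$ for a fixed neighborhood function of finite range.
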